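\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remarknot}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\nR}{\nabla \mathcal{R}}
\newcommand{\zerodot}{\mathcal{Z}}
\newcommand{\accum}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}

\title{Lyapunov Control Optimizers without Selection Theory:\\
Limit Points and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many optimizers are explicit Euler schemes for a differential equation with a
Lyapunov function, and their time step can be adapted by backtracking on this
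function. Bensaid, Po\"ette and Turpault \cite{BPT} proved an abstract
convergence theorem, with rates, for two such algorithms. Their proof rests on
a continuous choice of admissible time steps, obtained from a selection theorem
of Michael's type. We give a short and elementary proof of the convergence
theorem, with the same constants and with a Lyapunov function of class
$\mathcal{C}^1$ instead of $\mathcal{C}^2$. It uses one lemma on sequences,
applied twice, and needs no selection. It also shows that every accumulation
point of the algorithm with memory cancels the Lyapunov derivative, which
answers a question of \cite{BPT}. The continuous selection itself is recovered
separately, as the distance to a closed set.
\end{abstract}

\section{Introduction}\label{intro}

Training a Machine Learning model amounts to minimizing a function
$\R:\Rb^N\to\Rb$ that is usually not convex. Gradient descent (GD), Momentum
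and rescaled gradient descent (pGD) all do so by discretizing an ordinary
differential equation $y'=F(y)$ along which some energy $V$ decreases. For GD,
one has $F=-\nR$ and $V=\R$. Unless otherwise stated, we assume that
$F:\Rb^m\to\Rb^m$ is continuous, that $V\in\mathcal{C}^1(\Rb^m)$ and that:
\begin{equation*}
  \forall y\in\Rb^m,\quad \dot V(y)\coloneqq\nabla V(y)^TF(y)\leq 0.
\end{equation*}

A constant time step may destroy the decrease of $V$. One remedy is to control
the step with $V$ itself, as in the Armijo rule \cite{Armijo} and in the
schemes of Gr\"une and Karafyllis \cite{GK}. Let us recall the two algorithms
studied in \cite{BPT}. Fix $\lambda\in\,]0,1[$, $\eta_{init}>0$, $f_1>1$ and
$f_2>1$, and set:
\begin{equation*}
  f(y,\eta)\coloneqq V(y+\eta F(y))-V(y)-\lambda\eta\dot V(y).
\end{equation*}
The iterates are $y_{n+1}=y_n+\eta_nF(y_n)$, where $\eta_n$ is the first of the
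numbers $\tilde\eta_n,\ \tilde\eta_n/f_1,\ \tilde\eta_n/f_1^2,\dots$ at which
$f(y_n,\cdot)\leq0$. The first trial $\tilde\eta_n$ is given by:
\begin{itemize}
  \item \textbf{LCR (Lyapunov Control Restart)}: $\tilde\eta_n=\eta_{init}$ for
  all $n$;
  \item \textbf{LCM (Lyapunov Control Memory)}: $\tilde\eta_0=\eta_{init}$ and
  $\tilde\eta_n=f_2\eta_{n-1}$ for $n\geq1$.
\end{itemize}
As in \cite{BPT}, the results concern infinite sequences generated by these
rules, so no stopping test is applied. Both algorithms satisfy:
\begin{gather}
  V(y_{n+1})-V(y_n)\leq\lambda\eta_n\dot V(y_n), \label{dissipation}\\
  \eta_n<\eta_{n-1}\implies f(y_n,f_1\eta_n)>0. \label{rejection}
\end{gather}
The first line is the acceptance test. For the second, note that
$\tilde\eta_n\geq\eta_{n-1}$ in both cases. If $\eta_n<\eta_{n-1}$, then
$\eta_n$ is not the first trial, so $f_1\eta_n$ has been tried and rejected.

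The Convergence Framework of \cite[Theorem 7]{BPT} states that, under
inequalities of \L{}ojasiewicz type, the bounded sequences generated by LCR or
LCM converge at explicit rates. It follows earlier results on descent methods
by Absil, Mahony and Andrews \cite{AMA} and by Noll and Rondepierre \cite{NR},
who also study memorized time steps. Most of its proof is spent on finding an
accumulation point where $\dot V$ vanishes. Four lemmas, which involve the
Hessian of $V$, an implicit function and the lower hemicontinuity of a set
valued map, prepare the use of a variant of Michael's theorem. This gives the
Selection Theorem \cite[Theorem 1]{BPT}, from which a lower bound on the time
steps is deduced for each algorithm. A first exit argument and a Gronwall lemma
complete the proof. The sequel \cite{BPT2}, on Momentum and RMSProp, also
starts from a lower bound on the time steps.

\textbf{Our goal is to prove the Convergence Framework and the Selection
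Theorem at full strength, by elementary calculus.} The main simplification is
to \textbf{prove convergence first and locate the limit afterwards}. The length
estimate that is needed anyway near a zero of $\dot V$ holds for free near any
other point. An accumulation point where $\dot V\neq0$ would therefore be the
limit of the whole sequence, and \eqref{rejection} rules this out for both
algorithms at once. The proofs are self-contained, and the classical ideas they
use are credited where they appear.

Section \ref{limit_points} gives a formula for the selection and locates the
accumulation points. Section \ref{section_stability} records a short proof of
the local stability theorem of \cite{BPT}. Section \ref{section_cv} proves the
convergence theorem, using only Lemma \ref{capture} and Theorem
\ref{limit_set}.

\section{The localization of the limit points}\label{limit_points}

In this section we compare the set $\accum$ of accumulation points of
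$(y_n)_{n\in\mathbb{N}}$ with the set:
\begin{equation*}
  \zerodot\coloneqq\{y\in\Rb^m,\ \dot V(y)=0\}.
\end{equation*}
The derivative
$\partial_\eta f(y,\eta)=\nabla V(y+\eta F(y))^TF(y)-\lambda\dot V(y)$ is
continuous in $(y,\eta)$ and equals $(1-\lambda)\dot V(y)$ at $\eta=0$. We thus
have:
\begin{equation}
  f(y,0)=0 \qquad\text{and}\qquad
  \bigl(\partial_\eta f(y,0)\geq0\iff y\in\zerodot\bigr).
  \label{slope}
\end{equation}

Let us begin with the selection. For GD with a locally Lipschitz gradient,
Truong \cite{Truong} builds a smooth admissible time step with a partition of
unity. In the general case, another standard device is enough: the distance to
a closed set. The restriction to $\Rb^m\setminus\zerodot$ of the function below
gives \cite[Theorem 1]{BPT}.

\begin{theorem}[Explicit selection]\label{selection}
There is a $1$-Lipschitz function $s:\Rb^m\to[0,1]$, vanishing exactly on
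$\zerodot$, such that $f(y,\eta)\leq0$ for all $y\in\Rb^m$ and all
$\eta\in[0,s(y)]$.
\end{theorem}

\begin{proof}
With $d$ the Euclidean distance of $\Rb^{m+1}$, define:
\begin{equation*}
  s(y)\coloneqq d\bigl((y,0),\mathcal{B}\bigr),\qquad
  \mathcal{B}\coloneqq\{(z,t)\in\Rb^m\times\Rb_+,\
  \partial_\eta f(z,t)\geq0\ \text{ or }\ t\geq1\}.
\end{equation*}
The set $\mathcal{B}$ is closed and contains $\Rb^m\times\{1\}$. Hence $s$ is
$1$-Lipschitz, $s\leq1$, and $s(y)=0$ if and only if $(y,0)\in\mathcal{B}$,
which means $y\in\zerodot$ by \eqref{slope}. If $0\leq t<s(y)$, then
$(y,t)\notin\mathcal{B}$, so $\partial_\eta f(y,t)<0$. Therefore $f(y,\cdot)$
decreases on $[0,s(y)]$ from the value $f(y,0)=0$.
\end{proof}

Theorem \ref{selection} is not used in the sequel, where our only tool is the
next lemma. Its hypothesis is a local form of Caristi's inequality
\cite{Caristi}. It condenses the trapping argument of \L{}ojasiewicz
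\cite{Loj} (see \cite{AMA} in discrete time and \cite{Barta} for an abstract
version in continuous time) into the monotonicity of one quantity.

\begin{lemma}[Capture]\label{capture}
Let $y^*$ be an accumulation point of a sequence $(y_n)_{n\in\mathbb{N}}$, let
$\U$ be a neighborhood of $y^*$ and let $e_n\geq0$ tend to $0$. Assume that:
\begin{equation}
  y_n\in\U\implies\|y_{n+1}-y_n\|\leq e_n-e_{n+1}.
  \label{caristi}
\end{equation}
Then there is $n_0$ such that $y_n\in\U$ and $\|y_n-y^*\|\leq e_n$ for all
$n\geq n_0$.
\end{lemma}

\begin{proof}
Take an open ball $B_r(y^*)\subset\U$ and set $w_n\coloneqq\|y_n-y^*\|+e_n$. If
$w_n<r$, then $y_n\in\U$, and $w_{n+1}\leq w_n$ by \eqref{caristi} and the
triangle inequality. A subsequence of $(w_n)$ tends to $0$. So $w_{n_0}<r$ for
some $n_0$, and $(w_n)_{n\geq n_0}$ is nonincreasing with limit $0$. Hence
$y_n\in\U$ for $n\geq n_0$ and $y_n\to y^*$. Summing \eqref{caristi} from $n$
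to $+\infty$ gives the bound.
\end{proof}

For LCR and LCM, the sequence $(V(y_n))$ is nonincreasing by
\eqref{dissipation}. If $y^*\in\accum$, one of its subsequences tends to
$V(y^*)$. Consequently:
\begin{equation}
  u_n\coloneqq V(y_n)-V(y^*)\ \text{ is nonnegative, nonincreasing and tends to }0.
  \label{gap}
\end{equation}
We apply the lemma with $e_n$ proportional to $u_n$ here, and to a power of
$u_n$ in section \ref{section_cv}.

\begin{theorem}[LCR and LCM limit set]\label{limit_set}
Every sequence generated by LCR or LCM satisfies $\accum\subset\zerodot$.
\end{theorem}

\begin{proof}
Suppose that $y^*\in\accum\setminus\zerodot$. By continuity, there are $M>0$
and a neighborhood $\U$ of $y^*$ on which $\|F\|\leq M\lambda|\dot V|$. For
$y_n\in\U$, inequality \eqref{dissipation} gives:
\begin{equation*}
  \|y_{n+1}-y_n\|=\eta_n\|F(y_n)\|\leq M(u_n-u_{n+1}).
\end{equation*}
By Lemma \ref{capture} with $e_n=Mu_n$, the whole sequence converges to $y^*$.

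Now $\lambda\eta_n|\dot V(y_n)|\leq u_n\to0$ and
$\dot V(y_n)\to\dot V(y^*)\neq0$, so $\eta_n\to0$. As the steps are positive,
$\eta_n<\eta_{n-1}$ for infinitely many $n$. For these indices,
\eqref{rejection} and the mean value theorem provide $t_n\in\,]0,f_1\eta_n[$
such that $\partial_\eta f(y_n,t_n)>0$. In the limit,
$\partial_\eta f(y^*,0)\geq0$, which contradicts \eqref{slope}.
\end{proof}

\begin{remarknot}
Each half of this proof has a classical model. Bounding the length of the path
by the decrease of the objective, away from critical points, is usual for
trust-region methods \cite[Section 6.4]{CGT}. The mean value theorem at the
last rejected step is the textbook treatment of the Armijo rule
\cite[Proposition 1.2.1]{Bertsekas}. Alone, the latter argument does not settle
LCM, because the rejections could occur far from $y^*$. The first half excludes
this.
\end{remarknot}

Theorem \ref{limit_set} contains Theorems 2 and 3 of \cite{BPT}, where
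$V\in\mathcal{C}^2$ and the sequence is bounded. For LCM, these authors obtain
$\accum\cap\zerodot\neq\emptyset$ and ask whether $\accum\subset\zerodot$. They
suggest looking for a positive continuous selection on the whole of $\Rb^m$.
The answer to their question is yes, although such a selection need not exist.

\begin{example}[Momentum]
Let $\R\in\mathcal{C}^1(\Rb^N)$, $F(v,\theta)=(-v-\nR(\theta),v)$ and
$V(v,\theta)=\R(\theta)+\|v\|^2/2$, so that $\dot V(v,\theta)=-\|v\|^2$. At
$y=(0,\theta)$ we find $f(y,\eta)=\eta^2\|\nR(\theta)\|^2/2$. If
$\nR(\theta)\neq0$, no positive time step is admissible at this point of
$\zerodot$. Theorem \ref{limit_set} still shows that $v_n\to0$ along every
bounded infinite sequence generated by LCR or LCM.
\end{example}

\section{The local stability of LCR}\label{section_stability}

The iteration map of LCR is not continuous. For this reason, Theorem 4 of
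\cite{BPT} is proved there by contradiction, with a sequence of initial
conditions. However, the map is continuous \emph{at the equilibrium}, and this
is all that the classical sublevel set argument requires (compare
\cite{LaSalle} and the capture theorem of \cite[Section 1.2]{Bertsekas}). In
this section, the hypotheses on $V$ are only those of the statement.

\begin{theorem}[LCR stability]\label{stability}
Let $F$ be continuous and $V$ differentiable, with $F(y^*)=0$ and $V(y^*)=0$.
Suppose that $V>0$ and $\dot V\leq0$ on $B_r(y^*)\setminus\{y^*\}$ for some
$r>0$. For each $\epsilon>0$, the sequences generated by LCR from points close
enough to $y^*$ stay in $B_\epsilon(y^*)$.
\end{theorem}

\begin{proof}
We may take $\epsilon<r$. Choose $\rho\in\,]0,\epsilon[$ such that
$\|y-y^*\|+\eta_{init}\|F(y)\|<\epsilon$ on $B_\rho(y^*)$. Let $\mu>0$ be the
minimum of $V$ on the shell $\rho\leq\|y-y^*\|\leq\epsilon$, and consider the
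neighborhood $\Omega\coloneqq\{y\in B_\rho(y^*),\ V(y)<\mu\}$ of $y^*$. If
$y_n\in\Omega$, then $y_{n+1}\in B_\epsilon(y^*)$ because
$\eta_n\leq\eta_{init}$, and $V(y_{n+1})<\mu$ by \eqref{dissipation}. So
$y_{n+1}$ is not in the shell, and it belongs to $\Omega$. By induction, a
sequence starting in $\Omega$ stays in $\Omega\subset B_\epsilon(y^*)$.
\end{proof}

\section{Global convergence and rates}\label{section_cv}

We can now prove \cite[Theorem 7]{BPT}. Following a standard practice in
\L{}ojasiewicz analysis \cite{AMA,AB,BPT}, we compare increments with
integrals. For $a\geq0$ the function $x\mapsto x^{-a}$ is nonincreasing, so the
sequence \eqref{gap} satisfies:
\begin{equation}
  u_n>0\implies
  \frac{u_n-u_{n+1}}{u_n^{a}}\leq\int_{u_{n+1}}^{u_n}\frac{dx}{x^{a}}.
  \label{integral}
\end{equation}
One value of $a$ gives the convergence and another gives the three rates.

\begin{theorem}[Abstract convergence]\label{abstract_cv}
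Suppose that $F$ vanishes wherever $\nabla V$ does. Suppose also that each
$y^*\in\zerodot$ has a neighborhood $\U$ and constants $\gamma\geq0$,
$\alpha_1\in\,]0,1[$ and $c,c_1>0$ for which:
\begin{enumerate}[label=(\roman*)]
  \item $\dot V\leq-c\|\nabla V\|^{\gamma}\|F\|$ on $\U$,
  \item $\|\nabla V\|\geq c_1(V-V(y^*))^{1-\alpha_1}$ on
  $\U^+\coloneqq\{y\in\U,\ V(y)>V(y^*)\}$,
  \item $\beta\coloneqq\gamma(1-\alpha_1)<1$.
\end{enumerate}
Then every sequence generated by LCR or LCM that has an accumulation point, and
in particular every bounded one, converges to a point $y^*\in\zerodot$.

Suppose moreover that, at this point, for some $c_2>0$ and $\alpha_2\leq1$:
\begin{equation}
  \|F\|\geq c_2(V-V(y^*))^{1-\alpha_2}\quad\text{on }\U^+.
  \label{speed}
\end{equation}
Define $u_n$ by \eqref{gap}, and set:
\begin{equation*}
  \delta=\beta-\alpha_2,\qquad \kappa=\lambda cc_1^{\gamma},\qquad
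  C_1=\frac{1}{\kappa(1-\beta)},\qquad C_2=\kappa c_2\delta,\qquad
  C_3=\frac{c_2}{C_1}.
\end{equation*}
There is $n_0$ such that the following holds for all $n\geq n_0$, with
$S_n=\sum_{k=n_0}^{n-1}\eta_k$.
\begin{itemize}
  \item \textbf{Subexponential case}, $\delta>0$ (the bound is read as $0$ if
  $u_{n_0}=0$):
  \begin{equation*}
    \|y_n-y^*\|\leq C_1\left(u_{n_0}^{-\delta}+C_2S_n\right)^{-(1-\beta)/\delta}.
  \end{equation*}
  \item \textbf{Exponential case}, $\delta=0$:
  \begin{equation*}
    \|y_n-y^*\|\leq C_1u_{n_0}^{1-\beta}\exp(-C_3S_n).
  \end{equation*}
  \item \textbf{Finite time case}, $\delta<0$: $y_n=y^*$ as soon as
  $S_n\geq u_{n_0}^{-\delta}/(-C_2)$. This eventually happens if $\sum\eta_k$
  diverges.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Convergence.} Let $y^*$ be an accumulation point. It lies in $\zerodot$
by Theorem \ref{limit_set}, so it comes with a neighborhood $\U$ as in the
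statement. Let us check \eqref{caristi} with $e_n=C_1u_n^{1-\beta}$, which
tends to $0$ by (iii). Let $y_n\in\U$.

If $u_n=0$, then $u_{n+1}=0$, and $\dot V(y_n)=0$ by \eqref{dissipation}. By
(i), either $\nabla V(y_n)=0$ or $F(y_n)=0$. In both cases $F(y_n)=0$, so the
two sides of the inequality in \eqref{caristi} vanish.

If $u_n>0$, then \eqref{dissipation}, (i) and (ii) give:
\begin{equation}
  u_n-u_{n+1}\geq\kappa\,u_n^{\beta}\,\eta_n\|F(y_n)\|.
  \label{key}
\end{equation}
Hence, by \eqref{integral} with $a=\beta$:
\begin{equation*}
  \|y_{n+1}-y_n\|=\eta_n\|F(y_n)\|
  \leq\frac1\kappa\int_{u_{n+1}}^{u_n}\frac{dx}{x^{\beta}}=e_n-e_{n+1}.
\end{equation*}
Lemma \ref{capture} now provides $n_0$ such that:
\begin{equation}
  \forall n\geq n_0,\quad y_n\in\U\quad\text{and}\quad
  \|y_n-y^*\|\leq C_1u_n^{1-\beta}.
  \label{distance}
\end{equation}
In particular, $y_n\to y^*$.

\emph{Rates.} Let $n\geq n_0$. If $u_n=0$, then $y_n=y^*$ by \eqref{distance}
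and all the claims hold. Otherwise $y_k\in\U^+$ for $n_0\leq k\leq n$, and
inserting \eqref{speed} in \eqref{key} gives
$u_k-u_{k+1}\geq\kappa c_2\eta_ku_k^{1+\delta}$. We apply \eqref{integral} with
$a=1+\delta=\beta+(1-\alpha_2)\geq0$ and sum over $n_0\leq k<n$:
\begin{equation*}
  \kappa c_2S_n\leq\int_{u_n}^{u_{n_0}}\frac{dx}{x^{1+\delta}}.
\end{equation*}
For $\delta>0$, this reads $u_n^{-\delta}\geq u_{n_0}^{-\delta}+C_2S_n$. For
$\delta=0$, it reads $u_n\leq u_{n_0}\exp(-\kappa c_2S_n)$. The first two rates
follow from \eqref{distance}, since $C_3=\kappa c_2(1-\beta)$. For $\delta<0$,
the integral is strictly smaller than $u_{n_0}^{-\delta}/(-\delta)$. Thus
$u_n>0$ forces $S_n<u_{n_0}^{-\delta}/(-C_2)$, which proves the third claim.
\end{proof}

\begin{remarknot}
The sign of $\delta$ is that of $\gamma-\alpha_2/(1-\alpha_1)$, so the three
cases and their constants are exactly those of \cite[Theorem 7]{BPT}. The
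variant in which the inequalities are assumed only on $\U\setminus\{y^*\}$ is
covered too: $y^*\notin\U^+$, and (i) extends to $y^*$ by continuity (with
$\|\nabla V\|^0=1$). Finally, the hypotheses imply that $F=0$ on $\zerodot$, so
the first trial is accepted there. Outside $\zerodot$, the backtracking
terminates by \eqref{slope}. The sequences are therefore well defined for every
$y_0$.
\end{remarknot}

\begin{example}[pGD]
Let $p>1$ and let $V=\R\in\mathcal{C}^1(\Rb^N)$ satisfy the \L{}ojasiewicz
inequality (ii) at each critical point. The field
$F=-\|\nR\|^{-\frac{p-2}{p-1}}\nR$, extended by $0$ at the critical points, is
continuous because $\|F\|=\|\nR\|^{1/(p-1)}$. Conditions (i) and (iii) hold
with $c=\gamma=1$. Inequality \eqref{speed} holds with $c_2=c_1^{1/(p-1)}$ and
$1-\alpha_2=(1-\alpha_1)/(p-1)$. Hence $\delta=(1-p\alpha_1)/(p-1)$, and the
three cases are $\alpha_1<1/p$, $\alpha_1=1/p$ and $\alpha_1>1/p$. This is the
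classification obtained in \cite{BPT} for $\R\in\mathcal{C}^2$. The value $p=2$
gives GD.
\end{example}

\section{Conclusion}\label{conclusion}

The convergence theorem for LCR and LCM follows from two properties of the
backtracking: an accepted step dissipates energy \eqref{dissipation}, and the
step shrinks only after a rejection \eqref{rejection}. Theorems \ref{limit_set}
and \ref{abstract_cv} therefore hold for any policy of positive time steps with
these two properties. Their proofs need no second derivative, no set valued map
and no lower bound on the time steps. When a continuous selection is wanted for
its own sake, Theorem \ref{selection} gives one by a formula.

Theorem \ref{limit_set} answers the first of the three questions that close
\cite{BPT}. We have not addressed the other two:
\begin{itemize}
  \item the local stability of LCM, for which the bound
  $\eta_n\leq\eta_{init}$ used in Theorem \ref{stability} is not available;
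  \item the convergence to local minima rather than to saddle points.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BPT}
B.~Bensaid, G.~Po\"ette, R.~Turpault.
An abstract Lyapunov control optimizer: local stabilization and global
convergence. arXiv:2407.01019 (2024).

\bibitem{Armijo}
L.~Armijo.
Minimization of functions having Lipschitz continuous first partial
derivatives. \emph{Pacific J. Math.} 16, 1--3 (1966).

\bibitem{GK}
L.~Gr\"une, I.~Karafyllis.
Lyapunov function based step size control for numerical ODE solvers with
application to optimization algorithms. In: \emph{Mathematical System Theory,
Festschrift in Honor of Uwe Helmke}, 183--210 (2013).

\bibitem{AMA}
P.-A.~Absil, R.~Mahony, B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.} 16(2), 531--547 (2005).

\bibitem{NR}
D.~Noll, A.~Rondepierre.
Convergence of linesearch and trust-region methods using the
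Kurdyka--\L{}ojasiewicz inequality. In: \emph{Computational and Analytical
Mathematics}, Springer (2013).

\bibitem{BPT2}
B.~Bensaid, G.~Po\"ette, R.~Turpault.
Convergence of the iterates for Momentum and RMSProp for local smooth
functions: adaptation is the key. arXiv:2407.15471 (2024).

\bibitem{Truong}
T.~T.~Truong.
Convergence to minima for the continuous version of backtracking gradient
descent. arXiv:1911.04221 (2019).

\bibitem{Caristi}
J.~Caristi.
Fixed point theorems for mappings satisfying inwardness conditions.
\emph{Trans. Amer. Math. Soc.} 215, 241--251 (1976).

\bibitem{Loj}
S.~\L{}ojasiewicz.
Sur les trajectoires du gradient d'une fonction analytique. In: \emph{Seminari
di Geometria 1982--1983}, Universit\`a di Bologna, 115--117 (1984).

\bibitem{Barta}
T.~B\'arta.
Convergence to equilibrium of relatively compact solutions to evolution
equations. \emph{Electron. J. Differential Equations} 2014(81), 1--9 (2014).

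\bibitem{CGT}
A.~R.~Conn, N.~I.~M.~Gould, Ph.~L.~Toint.
\emph{Trust-Region Methods}. SIAM (2000).

\bibitem{Bertsekas}
D.~P.~Bertsekas.
\emph{Nonlinear Programming}, 2nd edition. Athena Scientific (1999).

\bibitem{LaSalle}
J.~P.~LaSalle.
\emph{The Stability and Control of Discrete Processes}. Springer (1986).

\bibitem{AB}
H.~Attouch, J.~Bolte.
On the convergence of the proximal algorithm for nonsmooth functions involving
analytic features. \emph{Math. Program.} 116, 5--16 (2009).

\end{thebibliography}

\end{document}
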